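\documentclass{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage[titletoc,title]{appendix}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sig}{\mathbf{s}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\supp}{supp}

\title{Sparse Coding with Few Spikes:\\ Exponential Convergence of Spiking Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tang, Lin and Davies proved that the spike rates of a spiking neural network converge to the solution of a non-negative LASSO problem. They assumed inhibitory weights, bounded inter-spike intervals and a unique solution. A spike rate needs on the order of $1/\eps$ spikes to hold accuracy $\eps$. Must the network be that slow? We show that $O(\log(1/\eps))$ spikes suffice. We keep the neurons, the weights and the one-bit spikes, and let each synapse spread a spike over the sender's previous inter-spike interval. For every small enough fixed threshold, this network converges exponentially fast to an exact solution. None of the three assumptions is needed, provided the initial potentials are generic when the solution is not unique. For linear synapses we determine the limiting error up to constant factors. This gives $O(\log^2(1/\eps))$ spikes with a smooth kernel and $O(\eps^{-1/2}\log(1/\eps))$ spikes with the original one.
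\end{abstract}

\section{Introduction}

A neural network that is offered as a numerical solver faces two questions. The first is whether it reaches the right answer. The second is what each further digit of that answer costs. For networks that exchange real numbers, a further digit often costs a fixed amount of time. For spiking networks that are read by counting spikes, it costs ten times as many spikes as all the earlier digits together.

This paper addresses the second question for sparse coding. The Locally Competitive Algorithm of Rozell et al.~\cite{RJBO}, called here the analog LCA (A-LCA), is a network for the LASSO problem. Its spiking version (S-LCA) is due to Shapero et al.~\cite{SRH}. Tang, Lin and Davies~\cite{TLD} proved that the spike rates of S-LCA converge to the solution of the non-negative LASSO problem (CLASSO). Their theorem gives no rate. It assumes that the weights are inhibitory, that a neuron which keeps firing has bounded inter-spike intervals, and that the solution is unique. Chou, Chung and Lu~\cite{CCL} later obtained explicit rates for a network with instantaneous synapses, including time $O(1/\eps)$ for non-negative least squares.

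Section~\ref{sec:analog} recalls the problem and the two published results that we use. Section~\ref{sec:snn} formulates S-LCA with two kinds of synapse and states our main theorems. With a \emph{matched} synapse, which remembers one inter-spike interval, the network converges exponentially fast on every CLASSO problem once its threshold is small enough. With a \emph{linear} synapse, such as that of~\cite{TLD}, the error falls to a floor whose order we identify exactly. When there are many solutions, we also identify the one that the network selects, up to an error proportional to the threshold.

Finally, Section~\ref{sec:cost} converts these theorems into spike counts and gives a restart rule that finds a suitable threshold without knowledge of the problem. Complete proofs are in the appendices.

\section{Sparse Coding and the Analog Network}\label{sec:analog}

Let $\Phi=[\phi_1,\dots,\phi_N]\in\R^{M\times N}$ have columns of unit length and entries of any sign. Let $\sig\in\R^M$ and $\lambda\ge0$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The CLASSO problem is
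\begin{equation}
\min_{a\ge0}\;E(a),\qquad E(a)=\tfrac12|\sig-\Phi a|^2+\lambda\sum_i a_i .
\end{equation}
The ordinary LASSO is the CLASSO problem for the dictionary $[\Phi,-\Phi]$, so our results cover it as well. Put
\[
G=\Phi^T\Phi,\qquad W=G-I,\qquad b=\Phi^T\sig,\qquad c=b-\lambda\one .
\]
A convex quadratic that is bounded below on a polyhedron attains its minimum $E^*$, so the set $\cC$ of solutions is not empty. For $a^*\in\cC$ let $g=Ga^*-c$. The KKT conditions give $g\ge0$ and $\ip{g}{a^*}=0$. Hence
\begin{equation}\label{eq:gap}
E(a)-E^*=\tfrac12|\Phi(a-a^*)|^2+\ip ga,\qquad
\cC=\{a\ge0 : Ga=Ga^*,\ \ip ga=0\}.
\end{equation}
In particular $g$ does not depend on the choice of $a^*$.

Let $T_\lambda(x)=\max(x-\lambda,0)$, applied to each component. A-LCA is the system $\dot u=b-u-WT_\lambda(u)$. Its output $T_\lambda(u)$ converges to $\cC$~\cite{Tang}, and exponential rates have been derived under further conditions~\cite{BRR}. The proof in~\cite{TLD} rests on the fixed points of this system. Ours does not. We rely instead on two error bounds.

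\begin{theorem}[Error bounds from~\cite{Hoffman,Robinson,LT}]\label{thm:known}
The following hold.
\begin{enumerate}
\item (Hoffman.) For each matrix $A$ there is a constant $H$ such that $\dist(x,\{x':Ax'\le d\})\le H|(Ax-d)_+|$ for all $x$ and all $d$ for which this set is not empty.
\item (Robinson; Luo and Tseng.) For each CLASSO problem there are $\eps_0,H>0$ such that $\dist(y,\cC)\le H|y-(y-\nabla E(y))_+|$ whenever $|y-(y-\nabla E(y))_+|\le\eps_0$.
\end{enumerate}
\end{theorem}

When $\cC$ has more than one point, the initial potentials decide which one the spiking network approaches. They will be specified by an \emph{offset} $\omega\in\R^N$, $\omega\ge0$. From now on,
\begin{equation}
a^*=\operatorname*{argmin}_{a\in\cC}|a+\omega|,\qquad S=\supp a^*,\qquad a_{\min}=\min_{i\in S}a_i^*,
\end{equation}
with $a_{\min}=1$ if $S$ is empty. For $\omega=0$ this is the solution of least Euclidean norm. We always have $\ip{a-a^*}{a^*+\omega}\ge0$ for $a\in\cC$. Call $\omega$ \emph{regular} if this inequality is strict for every $a\in\cC$ with $\supp a\not\subseteq S$. If the solution is unique, every offset is regular, including $\omega=0$. For an arbitrary problem, all offsets outside finitely many hyperplanes are regular (Proposition~\ref{prop:regular}).

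\section{Sparse Coding by Spiking LCA with Matched and Linear Synapses}\label{sec:snn}

Neuron $i$ has a soma current $\mu_i$ and a potential $v_i$ with $\dot v_i=\mu_i-\lambda$. When $v_i$ reaches the threshold $\nu>0$, the neuron emits a spike and $v_i$ is reset to $0$. Denote its spike times by $t_{i,1}<t_{i,2}<\cdots$, and put $t_{i,0}=0$. Let $n_i(t)$ be $\nu$ times the number of its spikes in $[0,t]$. All functions of time are right-continuous.

Each spike carries a charge $\nu$. Let $m_j(t)$ be the charge from neuron $j$ that has been delivered by time $t$. The \emph{trace} $y_j$ and the soma currents are
\begin{equation}\label{eq:model}
y_j(t)=\int_{[0,t]}e^{-(t-s)}\,dm_j(s),\qquad \mu(t)=b-Wy(t).
\end{equation}
We consider two rules of delivery. In both, $m_j=0$ before the first spike.
\begin{itemize}
\item A \emph{linear synapse} is given by a probability measure $\rho$ on $[0,h]$, with mean $\bar h$. It delivers $m_j(t)=\int n_j(t-s)\,\rho(ds)$.
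\item The \emph{matched synapse} delivers each charge at constant speed, over a period equal to the preceding inter-spike interval capped at $1$. Any remainder is delivered when the next spike arrives. Thus, for $k\ge1$ and $t_{j,k}\le t<t_{j,k+1}$,
\begin{equation}\label{eq:matched}
m_j(t)=\nu(k-1)+\nu\min\Big\{1,\frac{t-t_{j,k}}{\Delta_{j,k}}\Big\},\qquad
\Delta_{j,k}=\min\{1,\,t_{j,k}-t_{j,k-1}\}.
\end{equation}
Here $t_{j,k+1}=\infty$ if there is no further spike. For this synapse we set $h=\bar h=0$.
\end{itemize}
In either case a receiver computes $y_j$ from the arrival times of one-bit spikes. The initial potentials are $v(0)=-(1+\bar h)\omega$.

The network of~\cite{TLD} is the linear case $\rho=\delta_0$, which we call the \emph{original synapse}, and its spike rate is $n(t)/t$. If time is measured in units of $\nu$, the threshold becomes $1$ and the synaptic kernel becomes $\tau^{-1}e^{-t/\tau}$ with $\tau=1/\nu$. A small threshold is therefore the same thing as a slow synapse.

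We read the solution from the traces. For a vector function $y$, let $\med y(t)$ be a vector whose $i$-th entry is a median of $y_i$ on $[0,t]$ with respect to Lebesgue measure. Each neuron can compute its entry from its own history.

\begin{theorem}[Matched synapse]\label{thm:main}
Consider any CLASSO problem and any regular offset $\omega$. There are $\nu_0,\gamma,C>0$, depending only on $(\Phi,\sig,\lambda,\omega)$, with the following property. For every $\nu\le\nu_0$ there is an exact solution $a^\nu\in\cC$, with $|a^\nu-a^*|\le C\nu$, such that the network with matched synapses satisfies:
\begin{enumerate}
\item For some finite $C_\nu$ and all $t\ge0$,
\[
|y(t)-a^\nu|+|T_\lambda(\mu(t))-a^\nu|\le C_\nu e^{-\gamma t}.
\]
The spike rates $n(t)/t$ also converge to $a^\nu$.
\item For $0<\eps\le1/2$, the times at which $|y(t)-a^\nu|>\eps$ have total measure at most $C\log(1/\eps)$. For all $t>0$,
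\[
|\med y(t)-a^\nu|\le Ce^{-\gamma t}.
\]
\item At most $Ct/\nu$ spikes are emitted by time $t$.
\end{enumerate}
\end{theorem}

If the solution is unique, then of course $a^\nu=a^*$. The median is there because a neuron with $a_i^*=g_i=0$ may fire a few isolated spikes. We bound the number of these spikes, but not the time of the last one, on which $C_\nu$ depends.

A linear synapse does not turn a periodic spike train into a constant current. With $\{\cdot\}$ denoting the fractional part, we measure the defect at rate $a>0$ by the \emph{ripple}
\begin{equation}
r_\rho(a)=\nu\,\sup_{\varphi\in\R}\Big|\int\big(\{\varphi-as/\nu\}-\tfrac12\big)\,\rho(ds)\Big| .
\end{equation}
This is a property of one synapse in isolation. It nevertheless determines the accuracy of the whole network.

\begin{theorem}[Linear synapses]\label{thm:linear}
Consider any CLASSO problem and any regular offset $\omega$. There are $\nu_0,\gamma,C>0$, depending only on $(\Phi,\sig,\lambda,\omega)$, with the following property. Let $\nu,h\le\nu_0$ and let $\rho$ be any probability measure on $[0,h]$. Then there is $a^\nu\in\cC$ with support $S$ and $|a^\nu-a^*|\le C\nu$ such that, with $r=\max_{i\in S}r_\rho(a_i^\nu)$ (and $r=0$ if $S$ is empty):
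\begin{enumerate}
\item $r/C\le\limsup_{t\to\infty}|y(t)-a^\nu|\le Cr$.
\item $|\med y(t)-a^\nu|\le C(e^{-\gamma t}+r)$ for all $t>0$, and at most $Ct/\nu$ spikes are emitted by time $t$.
\item For the original synapse, put $\hat y_i=y_i+v_i-\nu/2$ when $y_i>\sqrt\nu$, and $\hat y_i=0$ otherwise. Then $|\med\hat y(t)-a^\nu|\le C\nu^2$ for all $t\ge C\log(1/\nu)$.
\end{enumerate}
\end{theorem}

The two theorems have a common proof in three steps. First, we write the network exactly as a reflected differential equation driven by a small \emph{lag}, the charge that has been integrated but not yet delivered. A Lyapunov function then brings $y$ within $O(\nu)$ of $a^*$. Second, we show that after time $O(\log(1/\nu))$ the neurons outside $S$ fire only a bounded number of spikes in total. Third, between those spikes the active neurons form a stable linear system, driven by the deviation $\eta$ of the lag from a constant. The key estimate is
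\[
|\eta_i(t)|\le r+C(h+\nu)\sup_{t-1\le s\le t}|y(s)-a^\nu|,
\]
where $r=0$ for the matched synapse. Apart from the ripple, the error caused by spiking is thus a small multiple of the error that is already present, and the two decay together.

\section{Computational Cost}\label{sec:cost}

\subsection{Illustration on a single synapse}

Let a neuron fire with period $\nu/a\le1$. With the original synapse its trace jumps by $\nu$ at every spike, and $r_\rho(a)=\nu/2$. With the matched synapse the pulses fit end to end from the second spike on. Then $\dot m=a$, and $y-a$ decays like $e^{-t}$. Smooth linear kernels lie between these two cases.

\begin{proposition}\label{prop:ripple}
Let $h,\nu,a>0$.
\begin{enumerate}
\item If $\rho$ is the B-spline of order $k$, that is, the $k$-fold convolution of the uniform law on $[0,h/k]$, then $r_\rho(a)\le\nu\,\big(k\nu/(\pi ha)\big)^k$.
\item For every probability measure $\rho$ on $[0,h]$, the zeros of $r_\rho$ are isolated, and
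\[
\sup_{a\le a'\le2a}r_\rho(a')\ge(\nu/8)\,e^{-400ha/\nu}.
\]
\end{enumerate}
\end{proposition}

With $k$ a suitable multiple of $ha/\nu$, B-splines therefore achieve the least possible ripple over a range of rates, up to the constant in the exponent. Part 2 also explains why Theorem~\ref{thm:main} uses a synapse that adapts. By Theorem~\ref{thm:linear}, the traces of a fixed linear synapse cannot converge to $a^\nu$ unless every active rate lies in a discrete set.

\subsection{Spikes needed for a given accuracy}

At the $k$-th counted spike, a spike rate jumps by a fraction $1/k$ of its new value. It cannot stay within $\eps$ of $a_i>0$ across that spike unless $k\ge(a_i-\eps)/(2\eps)$. This holds for any threshold and any starting time of the count. Each of the following bounds is below that barrier.

\begin{corollary}\label{cor:cost}
Fix a CLASSO problem and a regular offset. As $\eps\to0$, S-LCA produces a point within $\eps$ of $\cC$ in time $O(\log(1/\eps))$, at the following cost.
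\begin{center}
\begin{tabular}{llll}
\hline
Synapse & Threshold $\nu$ & Readout & Spikes\\ \hline
original & $\Theta(\sqrt\eps)$ & $\med\hat y$ & $O(\eps^{-1/2}\log(1/\eps))$\\
B-spline of order $\Theta(\log(1/\eps))$ & $\Theta(1/\log(1/\eps))$ & $\med y$ & $O(\log^2(1/\eps))$\\
matched & fixed & $y$ or $\med y$ & $O(\log(1/\eps))$\\ \hline
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
The first and last rows follow directly from Theorems~\ref{thm:linear} and~\ref{thm:main}. For the second, take $h=\nu_0$ and $\nu=\min\{\nu_0,ha_{\min}/(2k)\}$. For large $k$ we have $a_i^\nu\ge a_{\min}/2$ on $S$, so Proposition~\ref{prop:ripple} gives $r\le\pi^{-k}$. Choose $k=\lceil\log(2C/\eps)\rceil$ and $t=\gamma^{-1}\log(2C/\eps)$ in Theorem~\ref{thm:linear}.
\end{proof}

\subsection{Finding the threshold}

The bound $\nu_0$ depends on the problem, but the network need not know it. Neuron $i$ can observe its own residual $|y_i-T_\lambda(\mu_i)|$. Suppose that it can also broadcast a one-bit alarm.

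Run the matched network in rounds $j=1,2,\dots$. Round $j$ starts afresh, with $\nu=2^{-j}$ and its own clock. Let $\sigma$ be the time of the latest alarm in the round, with $\sigma=0$ at first. The next alarm is raised at the infimum of the times $t\ge\sigma$ at which
\begin{equation}\label{eq:alarm}
|y_i(t)-T_\lambda(\mu_i(t))|>j\,e^{-(t-\sigma)/j}\quad\text{for some }i .
\end{equation}
The $j$-th alarm ends round $j$. Earlier alarms only update $\sigma$.

\begin{theorem}\label{thm:restart}
For every CLASSO problem and every regular offset, only finitely many rounds occur, and $\dist(y(t),\cC)=O(e^{-\gamma't})$ for some $\gamma'>0$. If $\cC$ is bounded, as it is when $\lambda>0$, then $O(t)$ spikes are emitted by time $t$.
\end{theorem}

An offset drawn from a density is regular with probability one. This gives a single procedure, with no parameter to tune, that almost surely converges exponentially on any given problem.

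\section{Discussion}

The closest work is~\cite{TLD}, from which we take the model. That paper also tried an exponentially filtered readout and noted that its analysis did not cover it. When the filter has the synaptic time constant, that readout is our $y$. Theorem~\ref{thm:linear} shows that its limiting error has exact order $\nu$ when $a^*\ne0$. Later papers extend the asymptotic theory to dictionary learning~\cite{LinTang}, to non-convex penalties~\cite{Zhang}, and to other neuron models and excitatory weights~\cite{Du}. The rates in~\cite{CCL} are polynomial in $1/\eps$. Oh and Lee~\cite{OhLee} prove that a discrete leaky network with contractive weights approaches an $O(1/\tau)$ neighborhood of its equilibrium geometrically. Petri et al.~\cite{Petri} obtain practical stability for control loops closed through spikes. We know of no earlier proof of exponential convergence to an exact LASSO solution for an S-LCA network.

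Several ingredients have a history. The running maximum in Appendix~\ref{app:eq} is Skorokhod's reflection map. Part of our Lyapunov function is a Bregman distance of the kind used for linearized Bregman dynamics~\cite{Osher}, where a quadratic term also selects the limit. Hu, Genkin and Chklovskii~\cite{Hu} connected those dynamics to spiking neurons. Our last step is a small-gain argument, as in nonlinear control~\cite{JTP}. The reduction of spiking networks with slow synapses to rate equations goes back at least to Ermentrout~\cite{Erm}. Sigma-delta modulation shows that filtered one-bit streams can be far more accurate than counts~\cite{DD,Gunturk}. That spike intervals can carry real numbers is the basis of time encoding~\cite{LazarToth} and of interval-based computation~\cite{STICK}, and averaging over one period is a familiar way to remove ripple in electronics. What is new here is the analysis of these effects inside the recurrent network, from a cold start and without sign or nondegeneracy conditions on the problem.

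The results have limits. Exponential convergence is proved for the matched synapse; for the original synapse our gain over counting is quadratic, up to a logarithm. Theorems~\ref{thm:main} and~\ref{thm:linear} require a small threshold, which the theorem of~\cite{TLD} does not, and Theorem~\ref{thm:restart} removes this requirement only by restarting. The constants depend on the problem, so the bounds are not uniform over dictionaries and inputs. Finally, the gain comes from exact spike times in the continuous-time model. We report no simulations and make no claim about implementations with a fixed time step.

\appendix
\appendixpage

\section{Governing Equations and Regular Offsets}\label{app:eq}

Define the integrated current, its running maximum, the deficit and the lag by
\[
\theta(t)=v(0)+\int_0^t(c-Wy)\,ds,\qquad
\ell_i(t)=\max\Big\{0,\max_{0\le s\le t}\theta_i(s)\Big\},\qquad
f=\ell-\theta,\qquad q=\ell-m .
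\]
Put $\ell=n=m=0$ for $t<0$. The $k$-th spike of neuron $i$ occurs when $\theta_i$ first reaches $k\nu$. Hence
\begin{equation}
v=\theta-n,\qquad n_i=\nu\lfloor\ell_i/\nu\rfloor .
\end{equation}
Between spikes, $y$ is determined by the earlier spike times. Since $0\le y\le m\le n\le\ell$, we have $|\dot\ell|\le|\dot\theta|\le|c|+\|W\|\,|\ell|$. By Gronwall's inequality, spikes cannot accumulate in finite time. The network is therefore well defined for every $\nu>0$.

The functions $\ell$ and $f\ge0$ are locally Lipschitz. Where $f_i>0$, the function $\ell_i$ is locally constant. On the set where $f_i=0$, we have $\dot f_i=0$ almost everywhere. Thus
\begin{equation}\label{eq:compl}
\dot\ell_if_i=0,\qquad\dot\ell_i\dot f_i=0 .
\end{equation}
Here and below, differential identities hold almost everywhere.

Let $\tilde q=q-\bar ha^*$, and define $z\ge0$, $x$ and $\xi$ by
\[
\dot z=\dot\ell-z,\quad z(0)=0,\qquad x=z-a^*,\qquad
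\dot\xi=\tilde q-\xi,\quad\xi(0)=-\bar ha^* .
\]
Then $\xi+\bar ha^*=\int_0^te^{-(t-s)}q(s)\,ds$. Integrating $z-y=\int_{[0,t]}e^{-(t-s)}dq(s)$ by parts gives, for every $t\ge0$,
\begin{equation}\label{eq:y}
y=z-(\tilde q-\xi).
\end{equation}
Substituting this into $\dot f=\dot\ell-c+Wy$ yields
\begin{equation}\label{eq:f}
\dot f=\dot z+\nabla E(z)-W\dot\xi,\qquad\nabla E(z)=Gx+g .
\end{equation}
If $Gu=0$ and $\ip gu=0$, then $Wu=-u$, and \eqref{eq:f} gives $\ip u{\dot f}=\ip u{\dot z+\dot\xi}$. Since $f(0)=(1+\bar h)\omega$, every such $u$ obeys the conservation law
\begin{equation}\label{eq:cons}
\ip u{f}=\ip u{x+\xi}+(1+\bar h)\ip u{a^*+\omega}.
\end{equation}

Next we bound the lag. Let
\[
P(t)=\int_{-\infty}^te^{-(t-s)}|\dot\ell(s)-a^*|^2\,ds,
\qquad\text{so that}\quad \dot P=|\dot\ell-a^*|^2-P,\quad P(0)=|a^*|^2 .
\]
For the matched synapse, $0\le q_i\le2\nu$. For a linear synapse,
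\[
\tilde q(t)=\int\Big(\int_{t-s}^t(\dot\ell-a^*)\,ds'+(\ell-n)(t-s)\Big)\rho(ds),
\]
so $|\tilde q(t)|\le\int_{t-h}^t|\dot\ell-a^*|\,ds+\nu\sqrt N$. By the Cauchy--Schwarz inequality, for $h\le1$ and either synapse,
\begin{equation}\label{eq:lag}
|\tilde q|^2\le4N\nu^2+6hP .
\end{equation}

\begin{proposition}\label{prop:regular}
The offsets that are not regular lie in a finite union of hyperplanes.
\end{proposition}

\begin{proof}
Suppose that $a\in\cC$, $\supp a\not\subseteq S$ and $\ip{a-a^*}{a^*+\omega}=0$. Put $S'=S\cup\supp a$ and
\[
\mathcal A=\{a'\in\R^N: Ga'=g+c,\ \supp a'\subseteq S'\}.
\]
This affine space contains $a$ and $a^*$, and it depends on $\omega$ only through $S'$. The midpoint of $a$ and $a^*$ is positive on $S'$, and $g$ vanishes on $S'$. By \eqref{eq:gap}, a neighborhood of the midpoint in $\mathcal A$ lies in $\cC$. The midpoint minimizes $\ip{\cdot}{a^*+\omega}$ over $\cC$, so this functional is constant on $\mathcal A$. Hence $a^*$ is the orthogonal projection of $-\omega$ onto $\mathcal A$.

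Take $i\in S'\setminus S$. The affine function $\omega'\mapsto(\operatorname{proj}_{\mathcal A}(-\omega'))_i$ on $\R^N$ vanishes at $\omega$ and equals $a_i>0$ at $-a$. Its zero set is therefore a hyperplane, and there are finitely many pairs $(S',i)$.
\end{proof}

\section{Global Convergence and Stray Spikes}

From here on, $C$ and the constants in $O(\cdot)$ depend only on $(\Phi,\sig,\lambda,\omega)$. They do not depend on $t$, $\nu$, $h$ or $\rho$. We assume $\nu,h\le\nu_0$, where $\nu_0\le1/2$ will be decreased finitely many times. This appendix treats both kinds of synapse and establishes three facts.
\begin{itemize}
\item The traces approach an $O(\nu)$ neighborhood of $a^*$ exponentially fast.
\item After a bounded time, the neurons in $S$ fire with intervals $O(\nu)$.
\item After a further time $O(\log(1/\nu))$, the other neurons fire a bounded number of spikes.
\end{itemize}
Only the third fact uses the regularity of $\omega$.

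\begin{proposition}\label{prop:global}
There is $\beta\in(0,1]$, depending only on $(\Phi,\sig,\lambda,\omega)$, such that for all $t\ge0$,
\[
|x|+|\xi|+|\tilde q|+|y-a^*|+|f_S|\le C\,(e^{-\beta t/4}+\nu).
\]
\end{proposition}

\begin{proof}
Let $d=W\dot\xi$ and $D=\ip x{\nabla E(z)}=|\Phi x|^2+\ip gz$. By \eqref{eq:gap}, $E(z)-E^*\le D\le2(E(z)-E^*)$. By \eqref{eq:compl}, $\ip{\dot f}{\dot z}=-\ip{\dot f}z$ and $\ip f{\dot z}=-\ip fz$. Together with \eqref{eq:f}, these give
\begin{align*}
\tfrac d{dt}E(z)&=-\ip z{\dot f}-|\dot z|^2+\ip d{\dot z},\\
\tfrac d{dt}\ip zf&=\ip z{\dot f}-\ip zf,\\
\tfrac d{dt}\big(\tfrac12|x|^2+\ip{a^*}f\big)&=\ip z{\dot f}-D+\ip dx .
\end{align*}
Define
\[
V=2(E(z)-E^*)+\tfrac12|x|^2+\ip{z+a^*}f,\qquad \Gamma=D+\ip zf+|\xi|^2 .
\]
All terms in these sums are non-negative, and
\begin{equation}\label{eq:Vdot}
\dot V=-2|\dot z|^2-\Gamma+|\xi|^2+\ip d{2\dot z+x}.
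\end{equation}

Fix $R=2E(0)+2\ip{a^*}\omega+3|a^*|^2+1$. We claim that
\begin{equation}\label{eq:coercive}
V\le R\quad\Longrightarrow\quad|x|^2\le C\Gamma\ \text{ and }\ V\le C\Gamma .
\end{equation}
The polyhedron $\{a: 0\le a\le z+a^*,\ Ga=Ga^*,\ \ip ga=0\}$ contains $a^*$ and lies in $\cC$. The point $z$ violates only its equality constraints, by at most $|Gx|+\ip gz\le C\sqrt D$, where we used $D\le R$. Hoffman's bound gives a point $\hat z$ of the polyhedron with $|\hat z-z|\le C\sqrt D$.

Put $u=\hat z-a^*$. Then $u\le z$, $\ip u{a^*+\omega}\ge0$, and \eqref{eq:cons} applies to $u$. Hence $\ip u{x+\xi}\le\ip uf\le\ip zf$, and
\[
|u|^2=\ip ux+\ip u{\hat z-z}\le\ip zf+|u|\,\big(|\xi|+C\sqrt D\big).
\]
It follows that $|u|^2\le C\Gamma$, and so $|x|^2\le C\Gamma$. Of the terms in $V$, only $\ip{a^*}f$ remains to be bounded. If $|x|\le a_{\min}/2$, then $a^*\le2z$ and $\ip{a^*}f\le2\ip zf$. Otherwise $\ip{a^*}f\le R\le4R|x|^2/a_{\min}^2$. This proves \eqref{eq:coercive}.

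While $V\le R$, Young's inequality in \eqref{eq:Vdot} now gives $\dot V\le-|\dot z|^2-\Gamma/2+|\xi|^2+C|\dot\xi|^2$. Since $\dot\ell-a^*=\dot z+x$, there are constants $\beta\in(0,1]$ and $A\ge2$ such that, while $V\le R$,
\[
\dot V\le-\beta V-\beta|\dot\ell-a^*|^2+\tfrac A2|\xi|^2+A|\dot\xi|^2 .
\]
Let $U=V+A|\xi|^2+\beta P$, and choose $\nu_0$ so that $12A\nu_0\le\beta$ and $8AN\nu_0^2<\beta$. Using $\frac d{dt}|\xi|^2=|\tilde q|^2-|\xi|^2-|\dot\xi|^2$ and \eqref{eq:lag}, we find, while $U\le R$,
\[
\dot U\le-\beta V-\tfrac A2|\xi|^2-\tfrac\beta2P+4AN\nu^2\le-\tfrac\beta2U+4AN\nu^2 .
\]
Initially,
\[
U(0)\le2E(0)+\tfrac12|a^*|^2+2\ip{a^*}\omega+(Ah^2+\beta)|a^*|^2\le R-1 .
\]
So $U$ never reaches $R$, and $U(t)\le(R-1)e^{-\beta t/2}+8AN\nu^2/\beta$ for all $t$. This bounds $x$, $\xi$ and $P$. It bounds $f_S$ because $a_i^*f_i\le U\le\sqrt{RU}$. The bounds on $\tilde q$ and $y-a^*$ follow from \eqref{eq:lag} and \eqref{eq:y}.
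\end{proof}

For every $a\in\cC$ we have
\begin{equation}\label{eq:thetadot}
\dot\theta=a-g-W(y-a).
\end{equation}
Take $a=a^*$. By Proposition~\ref{prop:global}, $\dot\theta$ is bounded, so $|n(t)|\le|\ell(t)|\le Ct$. This is the bound on the number of spikes in Theorems~\ref{thm:main} and~\ref{thm:linear}.

After decreasing $\nu_0$, there is also a constant $t_0\ge1$ such that the following hold for $t\ge t_0-1$. If $g_i>0$, then $\dot\theta_i<0$. If $i\in S$, then $\dot\theta_i\ge a_i^*/2$ and $f_i\le a_i^*/2$. In the latter case $f_i$ reaches zero by time $t_0$ and stays there. Thus for $t\ge t_0$, neurons with $g_i>0$ are silent, and
\begin{equation}\label{eq:active}
\ell_i=\theta_i,\qquad0\le v_i<\nu,\qquad\dot\theta_i\ge a_{\min}/2\ge2\nu\qquad(i\in S).
\end{equation}
The last inequality is one more condition on $\nu_0$.

Let $t_1=t_0+(4/\beta)\log(1/\nu)$, so that $t_1\le C\log(1/\nu)$. For $t\ge t_1$, the quantities in Proposition~\ref{prop:global} are $O(\nu)$. Call a spike \emph{stray} if it is fired after time $t_1$ by a neuron outside $S$.

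\begin{proposition}\label{prop:stray}
If $\omega$ is regular, the total number of stray spikes is at most a constant $K$ that depends only on $(\Phi,\sig,\lambda,\omega)$.
\end{proposition}

\begin{proof}
Stray spikes come from the set $Z=\{i\notin S:g_i=0\}$. For $t\ge t_1$, let $k(t)$ be their number in $(t_1,t]$, and put
\[
X(t)=n(t)-n(t_1)-(t-t_1)a^* .
\]
Then $X_i\ge0$ for $i\notin S$, $X_i=0$ if $g_i>0$, and $\sum_{i\notin S}X_i=\nu k$.

Since $\int_0^ty=m-y$, we have $v=v(0)+ct-W(m-y)-n$. Between $t_1$ and $t$, each of $y$, $q$ and $\ell-n$ changes by $O(\nu)$, and therefore so does $m-n$. It follows that
\begin{equation}\label{eq:vX}
v(t)-v(t_1)=-(t-t_1)g-GX(t)+O(\nu).
\end{equation}
The rows in $S$, together with \eqref{eq:active}, give $\Phi_S^T\Phi X=O(\nu)$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the range of $\Phi_S$, and set
\[
Y=\Pi\Phi X=\sum_{i\in Z}X_i\,\Pi\phi_i .
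\]
Then $\Phi X=Y+O(\nu)$, and \eqref{eq:vX} becomes
\begin{equation}\label{eq:vY}
v_i(t)-v_i(t_1)=-\ip{\phi_i}{Y(t)}+O(\nu)\qquad(i\in Z).
\end{equation}

The vector $Y$ changes only at stray spikes. Suppose that the neurons in a set $F\subseteq Z$ fire at time $t$, so that $Y$ jumps by $J=\nu\sum_{i\in F}\Pi\phi_i$. For $i\in F$ we have $v_i(t)=0$ and $v_i(t_1)<\nu$, so \eqref{eq:vY} gives $\ip{\phi_i}{Y(t)}\le C\nu$. Hence
\[
|Y(t)|^2-|Y(t)-J|^2\le2\ip J{Y(t)}\le C\nu^2|F| .
\]
Summing over the jumps gives $|Y(t)|^2\le C\nu^2k(t)$.

Now fix $t$ with $k=k(t)\ge1$. Then $|GX(t)|\le C\nu\sqrt k$. If $i\in Z$ has fired in $(t_1,t]$, compare \eqref{eq:vY} at that spike and at time $t$. This gives $v_i(t)\ge-C\nu\sqrt k$, and so
\begin{equation}\label{eq:fsmall}
f_i(t)\le\nu-v_i(t)\le C\nu\sqrt k .
\end{equation}

The polyhedron $\{u:Gu=0,\ 0\le u_i\le X_i(t)\text{ for }i\notin S\}$ contains $0$. By Hoffman's bound it contains a point $u$ with $|u-X(t)|\le C\nu\sqrt k$. Thus $\sum_{i\notin S}u_i\ge\nu k-C\nu\sqrt k$, which is positive when $k$ exceeds a constant $K$.

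Suppose that $k>K$. The vector $u$ belongs to the polyhedral cone
\[
\{u':Gu'=0,\ \ip g{u'}=0,\ u'_i\ge0\text{ for }i\notin S\}.
\]
Fix a finite set of generators of this cone in advance, and write $u$ as a non-negative combination of them. Some generator $u'$ with a positive coefficient is nonzero outside $S$. If $i\notin S$ and $u_i'>0$, then $X_i(t)\ge u_i>0$, so \eqref{eq:fsmall} holds for $i$.

By \eqref{eq:gap}, $a^*+\eps u'\in\cC$ for small $\eps>0$. Regularity gives $\ip{u'}{a^*+\omega}\ge\kappa$, where $\kappa>0$ is the minimum over the finitely many generators that are nonzero outside $S$. Now \eqref{eq:cons}, \eqref{eq:fsmall} and $f_S=0$ imply
\[
\kappa\le\ip{u'}{f}-\ip{u'}{x+\xi}\le C\nu\sqrt k .
\]
For small $\nu_0$, this excludes $K<k\le K+N$. Since $k(t)$ starts at $0$ and jumps by at most $N$, it never exceeds $K$.
\end{proof}

\section{Exponential Convergence}

We first identify the limit. Let $G_S=\Phi_S^T\Phi_S$, and let $\Pi_0$ be the orthogonal projection onto its kernel. By \eqref{eq:y},
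\[
p:=(y+q)_S=\big((1+\bar h)a^*+x+\xi\big)_S
\]
is locally Lipschitz, with $\dot p=(\dot\ell-y)_S$. For $t\ge t_0$, equations \eqref{eq:thetadot} and \eqref{eq:active} give
\begin{equation}\label{eq:pdot}
\dot p=-\Phi_S^T\Phi\,(y-a)\qquad\text{for every }a\in\cC .
\end{equation}
Hence $\Pi_0p$ is constant for $t\ge t_0$. Let $\chi=1$ for the matched synapse and $\chi=1/2$ for a linear one. Define $a^\nu$ to be zero outside $S$, and
\[
a_S^\nu=a_S^*+\frac1{1+\bar h}\,\Pi_0\big(p(t_1)-(1+\bar h)a_S^*-\chi\nu\one\big).
\]
Proposition~\ref{prop:global} gives $|a^\nu-a^*|\le C\nu$. Also $\Phi a^\nu=\Phi a^*$ and $\ip g{a^\nu}=0$. For small $\nu_0$ we therefore have $a_i^\nu\ge a_{\min}/2$ on $S$ and $a^\nu\in\cC$.

Put
\[
\eta=q_S-\bar ha_S^\nu-\chi\nu\one,\qquad
\tilde p=p-(1+\bar h)a_S^\nu-\chi\nu\one=(y-a^\nu)_S+\eta .
\]
For $t\ge t_0$ we have $\Pi_0\tilde p=0$, and \eqref{eq:pdot} reads
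\begin{equation}\label{eq:linear}
\dot{\tilde p}=-G_S\tilde p+G_S\eta-\Phi_S^T\Phi_{S^c}\,y_{S^c}.
\end{equation}
The vector $\tilde p$ and every term of this equation lie in the range of $G_S$. Choose $\gamma\in(0,\beta/4]$ such that $e^{-tG_S}$ has norm at most $e^{-2\gamma t}$ on that range.

Write $\delta(t)=|y(t)-a^\nu|$ and $\hat\delta(t)=\sup_{[t-1,t]}\delta$. Let $r$ be as in Theorem~\ref{thm:linear} for a linear synapse, and let $r=0$ for the matched synapse.

\begin{proposition}\label{prop:eta}
For $t\ge t_0+1$ and $i\in S$, we have $|\eta_i(t)|\le r+C(h+\nu)\hat\delta(t)$.
\end{proposition}

\begin{proof}
Write $a=a_i^\nu$. By \eqref{eq:thetadot}, $|\dot\theta_i-a|\le\|W\|\hat\delta(t)$ on $[t-1,t]$.

Consider first the matched synapse. By \eqref{eq:active}, the last two spike times $t_{i,k-1}<t_{i,k}\le t$ lie in $[t-1,t]$, and $t-t_{i,k}\le2\nu/a_{\min}$. So $\Delta_{i,k}=t_{i,k}-t_{i,k-1}$. Since $\ell_i=k\nu+v_i$, equation \eqref{eq:matched} gives
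\[
\eta_i(t)=v_i(t)-\min\{\nu,\ \nu(t-t_{i,k})/\Delta_{i,k}\}.
\]
As $v_i<\nu$, it follows that
\[
|\eta_i(t)|\le\Big|v_i(t)-\frac{\nu(t-t_{i,k})}{\Delta_{i,k}}\Big|
=\Big|\int_{t_{i,k}}^t\Big(\dot\theta_i-\frac\nu{\Delta_{i,k}}\Big)ds\Big| .
\]
The number $\nu/\Delta_{i,k}$ is the mean of $\dot\theta_i$ over $[t_{i,k-1},t_{i,k}]$. The integrand is therefore at most $2\|W\|\hat\delta(t)$ in absolute value, and $|\eta_i(t)|\le4\nu\|W\|\hat\delta(t)/a_{\min}$.

Consider next a linear synapse. Let
\[
\psi(\varphi)=\nu\int\Big(\Big\{\frac{\varphi-as}\nu\Big\}-\frac12\Big)\rho(ds),\qquad
L(\varphi)=\nu\int\Big\lfloor\frac{\varphi-as}\nu\Big\rfloor\rho(ds)=\varphi-a\bar h-\frac\nu2-\psi(\varphi).
\]
The function $\psi$ has period $\nu$ and mean zero, and $\sup|\psi|=r_\rho(a)$. Take any $\eps\ge h\|W\|\hat\delta(t)$. For $0\le s\le h$ we have $|\theta_i(t-s)-(\theta_i(t)-as)|\le\eps$ and $n_i(t-s)=\nu\lfloor\theta_i(t-s)/\nu\rfloor$. The floor function is monotone, so $L(\theta_i(t)-\eps)\le m_i(t)\le L(\theta_i(t)+\eps)$. Equivalently,
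\begin{equation}\label{eq:sandwich}
\psi(\theta_i(t)+\eps)-\eps\le\eta_i(t)\le\psi(\theta_i(t)-\eps)+\eps .
\end{equation}
The smallest admissible $\eps$ gives the claim.
\end{proof}

\begin{proposition}\label{prop:track}
Let $t_0\le t_*\le t$, and suppose that no neuron outside $S$ fires in $(t_*,t]$. Then $\delta(t)\le Ce^{-\gamma(t-t_*)}+Cr$.
\end{proposition}

\begin{proof}
Let $B(t)=\sup_{t_*\le s\le t}e^{-\gamma(t-s)}\delta(s)$. This is finite, and $B(s)\le e^{\gamma(t-s)}B(t)$ for $t_*\le s\le t$. We claim that
\begin{equation}\label{eq:gain}
\delta(t)\le Ce^{-\gamma(t-t_*)}+Cr+C(h+\nu)B(t).
\end{equation}
For $t\le t_*+1$ this holds because $\delta$ is bounded.

Suppose that $t>t_*+1$. Every charge is delivered within one time unit, so $m_{S^c}$ is constant on $[t_*+1,t]$. For $s$ in this interval,
\[
|y_{S^c}(s)|\le Ce^{-(s-t_*)},\qquad|\eta(s)|\le Cr+C(h+\nu)e^{\gamma(t-s)}B(t).
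\]
The second bound is Proposition~\ref{prop:eta} together with $\hat\delta(s)\le e^\gamma B(s)$. Solving \eqref{eq:linear} from time $t_*+1$, where $|\tilde p|\le C$, gives
\[
|\tilde p(t)|\le Ce^{-2\gamma(t-t_*)}+C\int_{t_*+1}^te^{-2\gamma(t-s)}\big(|\eta(s)|+|y_{S^c}(s)|\big)\,ds .
\]
This is bounded by the right side of \eqref{eq:gain}. So is $\delta\le|\tilde p|+|\eta|+|y_{S^c}|$, which proves the claim.

Apply \eqref{eq:gain} at each $s\in[t_*,t]$, multiply by $e^{-\gamma(t-s)}$, and take the supremum. The result is \eqref{eq:gain} with $B(t)$ on the left. For small $\nu_0$ we have $C(h+\nu)\le1/2$, and the last term can be absorbed. Since $\delta(t)\le B(t)$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:linear}]
The number of spikes was bounded after \eqref{eq:thetadot}. By Proposition~\ref{prop:stray}, the stray spikes cut $[t_1,\infty)$ into at most $K+1$ intervals $[t_*,t_{**})$, the last of which is infinite. Call these the \emph{quiet intervals}. Proposition~\ref{prop:track} applies on each of them.

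\emph{Convergence.} On the last quiet interval we get $\limsup\delta\le Cr$. For the matched synapse we get $\delta(t)\le C_\nu e^{-\gamma t}$. The map $y\mapsto T_\lambda(b-Wy)$ is Lipschitz and sends $a^\nu$ to $(a^\nu-g)_+=a^\nu$, which gives the bound on $T_\lambda(\mu)$. For this synapse, $n=m+O(\nu)=y+\int_0^ty+O(\nu)$, so $n(t)/t\to a^\nu$.

\emph{Exceptional times and medians.} Let $0<\eps\le1/2$. Proposition~\ref{prop:global} gives $\delta(t)\le C_1(e^{-\gamma t}+\nu)$ for a constant $C_1\ge1$. If $\eps\ge2C_1\nu$, then $\delta\le\eps$ after time $C\log(1/\eps)$. Otherwise $t_1\le C\log(1/\eps)$, and in each quiet interval $\delta\le\eps+Cr$ outside an initial segment of length $C\log(1/\eps)$. In both cases the set $\{\delta>\eps+Cr\}$ has measure at most $C_2\log(1/\eps)$ for a constant $C_2$.

For $t\ge3C_2\log2$, take $\eps=e^{-t/(3C_2)}$. The exceptional set then fills less than half of $[0,t]$, so every median of $y_i$ on $[0,t]$ is within $\eps+Cr$ of $a_i^\nu$. For smaller $t$, use the boundedness of $\delta$. This proves both bounds on $\med y$, with $\gamma$ replaced by $\min\{\gamma,1/(3C_2)\}$.

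\emph{The lower bound for linear synapses.} Let $t\ge t_0+2$, $\bar\delta=\sup_{[t-2,t]}\delta$ and $i\in S$. Inequality \eqref{eq:sandwich} holds throughout $[t-1,t]$ with the fixed value $\eps=h\|W\|\bar\delta$. By \eqref{eq:active}, $\theta_i$ sweeps a full period of $\psi$ in this interval. Since $\psi$ has mean zero, the oscillation of $\eta_i$ there is at least
\[
\sup\psi-\inf\psi-2\eps\ge r_\rho(a_i^\nu)-2\eps .
\]
On the other hand, $\eta=\tilde p-(y-a^\nu)_S$, and $|\dot{\tilde p}|\le\|G\|\bar\delta$ by \eqref{eq:pdot}. So the oscillation is at most $(\|G\|+2)\bar\delta$. Hence $r\le C\bar\delta$. Now let $t\to\infty$.

\emph{The corrected readout.} For the original synapse and $t\ge t_1$, we have $\eta_i=v_i-\nu/2$ on $S$. Also $y=a^*+O(\nu)$. For small $\nu_0$, therefore, $y_i>\sqrt\nu$ exactly when $i\in S$, and $|\hat y-a^\nu|=|\tilde p|$.

For $i\in S$ let $\zeta_i=v_i(v_i-\nu)/(2a_i^\nu)$. This function is $O(\nu^2)$. It is continuous across spikes, because it vanishes at both $v_i=0$ and $v_i=\nu$. Since $\dot\theta_i=a_i^\nu+O(\nu)$,
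\[
\dot\zeta_i=\eta_i\dot\theta_i/a_i^\nu=\eta_i+O(\nu^2).
\]
By \eqref{eq:linear}, the vector $\hat p=\tilde p-G_S\zeta$ lies in the range of $G_S$ and satisfies
\[
\dot{\hat p}=-G_S\hat p+G_S\big(\eta-\dot\zeta-G_S\zeta\big)-\Phi_S^T\Phi_{S^c}\,y_{S^c}.
\]
The middle term is $O(\nu^2)$. On each quiet interval, $|y_{S^c}(t)|\le Ce^{-(t-t_*)}$, and so $|\tilde p(t)|\le Ce^{-\gamma(t-t_*)}+C\nu^2$. Thus $|\hat y-a^\nu|\le C\nu^2$ outside a set of times of measure $O(\log(1/\nu))$. The bound on $\med\hat y$ follows as before.
\end{proof}

\section{Ripple Bounds and Restarts}

\begin{proof}[Proof of Proposition~\ref{prop:ripple}]
Let $\hat\rho(\Omega)=\int e^{-\mathrm i\Omega s}\rho(ds)$. The periodic function $\varphi\mapsto\int(\{\varphi-as/\nu\}-\frac12)\rho(ds)$ has mean zero. For $l\ne0$, its $l$-th Fourier coefficient has modulus $|\hat\rho(2\pi la/\nu)|/(2\pi|l|)$.

For the B-spline this function is continuous, and $|\hat\rho(\Omega)|\le(2k/(h|\Omega|))^k$. Summing the Fourier series, and using $\sum_{l\ge1}1/(\pi l^2)<1$, proves part 1.

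For any $\rho$, the first coefficient gives
\[
r_\rho(a)\ge\frac\nu{2\pi}\,|\hat\rho(2\pi a/\nu)| .
\]
The function $\hat\rho$ is entire and $\hat\rho(0)=1$, so its zeros are isolated. Put $\Omega=2\pi a/\nu$ and $k=\lfloor12eh\Omega\rfloor$. Let $Q$ be the Taylor polynomial of $\operatorname{Re}\hat\rho$ at $0$ of degree $k$. On $[0,2\Omega]$,
\[
|\operatorname{Re}\hat\rho-Q|\le\frac{(2h\Omega)^{k+1}}{(k+1)!}\le6^{-k-1}.
\]
The Chebyshev polynomial of degree $k$ is at most $6^k$ at the point $3$. Since $Q(0)=1$, its extremal property gives $\max_{[\Omega,2\Omega]}|Q|\ge6^{-k}$. Hence $\max_{[\Omega,2\Omega]}|\hat\rho|\ge\frac56\,6^{-k}$. Part 2 follows from $5/(12\pi)>1/8$ and $24\pi e\log6<400$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:restart}]
The residual
\[
y-T_\lambda(\mu)=y-(y-\nabla E(y))_+
\]
is a Lipschitz function of $y$ that vanishes on $\cC$. Consider a round $j$ with $2^{-j}\le\nu_0$. By Propositions~\ref{prop:global} and~\ref{prop:track}, there are constants $C_3$ and $C_4$, independent of $j$, with the following properties. The residual is always at most $C_3$. On each quiet interval $[t_*,t_{**})$ it is at most $C_3e^{-\gamma(t-t_*)}$. Finally, $t_1\le C_4j$.

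Suppose that also $j>\max\{C_3e^{C_4},\,1/\gamma,\,K+1\}$. Then \eqref{eq:alarm} cannot hold before time $t_1$. If an alarm occurs at a time $\sigma$ in a quiet interval, then $je^{-(t-\sigma)/j}\ge C_3e^{-\gamma(t-t_*)}$ for $t\ge\sigma$, so there is no second alarm in that interval. There are thus at most $K+1<j$ alarms, and the round does not end.

Consequently this round, or an earlier one, lasts forever. The rounds before it take finite time and use finitely many spikes, by Appendix~\ref{app:eq}. After the last alarm, \eqref{eq:alarm} never holds, so the residual decays exponentially. By part 2 of Theorem~\ref{thm:known}, so does $\dist(y,\cC)$. If $\cC$ is bounded, then $y$ and $\dot\theta$ are bounded, and the number of spikes by time $t$ is $O(t)$.
\end{proof}

\small
\begin{thebibliography}{99}

\bibitem{BRR} A. Balavoine, J. Romberg, and C. J. Rozell. Convergence and rate analysis of neural networks for sparse approximation. \emph{IEEE Trans. Neural Netw. Learn. Syst.}, 23, 2012.

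\bibitem{CCL} C.-N. Chou, K.-M. Chung, and C.-J. Lu. On the algorithmic power of spiking neural networks. In \emph{ITCS}, 2019. arXiv:1803.10375.

\bibitem{DD} I. Daubechies and R. DeVore. Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order. \emph{Ann. of Math.}, 158, 2003.

\bibitem{Du} X. Du, Z. K. Tian, S. Li, and D. Zhou. A generalized spiking locally competitive algorithm for multiple optimization problems. \emph{Neurocomputing}, 624:129392, 2025.

\bibitem{Erm} B. Ermentrout. Reduction of conductance-based models with slow synapses to neural nets. \emph{Neural Comput.}, 6, 1994.

\bibitem{Gunturk} C. S. G\"unt\"urk. One-bit sigma-delta quantization with exponential accuracy. \emph{Comm. Pure Appl. Math.}, 56, 2003.

\bibitem{Hoffman} A. J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 49, 1952.

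\bibitem{Hu} T. Hu, A. Genkin, and D. B. Chklovskii. A network of spiking neurons for computing sparse representations in an energy-efficient way. \emph{Neural Comput.}, 24, 2012.

\bibitem{JTP} Z.-P. Jiang, A. R. Teel, and L. Praly. Small-gain theorem for ISS systems and applications. \emph{Math. Control Signals Systems}, 7, 1994.

\bibitem{STICK} X. Lagorce and R. Benosman. STICK: Spike time interval computational kernel, a framework for general purpose computation using neurons, precise timing, delays, and synchrony. arXiv:1507.06222, 2015.

\bibitem{LazarToth} A. A. Lazar and L. T. T\'oth. Perfect recovery and sensitivity analysis of time encoded bandlimited signals. \emph{IEEE Trans. Circuits Syst. I}, 51, 2004.

\bibitem{LinTang} T.-H. Lin and P. T. P. Tang. Dictionary learning by dynamical neural networks. arXiv:1805.08952, 2018.

\bibitem{LT} Z.-Q. Luo and P. Tseng. Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem. \emph{SIAM J. Optim.}, 2, 1992.

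\bibitem{OhLee} H. Oh and Y. Lee. Spiking neural networks incrementally track firing-rate networks. arXiv:2611.27322, 2026.

\bibitem{Osher} S. Osher, F. Ruan, J. Xiong, Y. Yao, and W. Yin. Sparse recovery via differential inclusions. arXiv:1406.7728, 2014.

\bibitem{Petri} E. Petri, R. Postoyan, E. Steur, and W. P. M. H. Heemels. Robust stabilization with spiking neuronal communication. arXiv:2609.05054, 2026.

\bibitem{Robinson} S. M. Robinson. Some continuity properties of polyhedral multifunctions. \emph{Math. Programming Stud.}, 14, 1981.

\bibitem{RJBO} C. J. Rozell, D. H. Johnson, R. G. Baraniuk, and B. A. Olshausen. Sparse coding via thresholding and local competition in neural circuits. \emph{Neural Comput.}, 20, 2008.

\bibitem{SRH} S. Shapero, C. Rozell, and P. Hasler. Configurable hardware integrate and fire neurons for sparse approximation. \emph{Neural Networks}, 45, 2013.

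\bibitem{Tang} P. T. P. Tang. Convergence of LCA flows to (C)LASSO solutions. arXiv preprint, 2016.

\bibitem{TLD} P. T. P. Tang, T.-H. Lin, and M. Davies. Sparse coding by spiking neural networks: Convergence theory and computational results. arXiv:1705.05475, 2017.

\bibitem{Zhang} X. Zhang, L. Yu, G. Zheng, and Y. C. Eldar. Spiking sparse recovery with non-convex penalties. \emph{IEEE Trans. Signal Process.}, 70, 2022.

\end{thebibliography}
\end{document}
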